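\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F_{\mu,L}}
\newcommand{\Env}{\mathfrak E}
\newcommand{\Sys}{\mathcal S}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathsf M}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Limits of surrogate certification:\\
uncomputable worst-case envelopes under\\
linear comparisons of Moreau regularizations}
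\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
A target and a surrogate, both $\mu$-strongly convex and $L$-smooth, satisfy
rational piecewise-affine comparisons on a prescribed sublevel set of the
surrogate. The envelope of this information is the worst target loss of a
surrogate near-minimizer over all admissible pairs in all finite dimensions.
We ask whether it can be computed. For one-sided comparisons it can be
computed exactly, and for comparisons of the two objective values alone every
strict upper bound on it can be certified. Both conclusions fail for finitely
many linear inequalities, with coefficients of either sign, between Moreau
regularizations of the two objectives, even if the inequalities are strictly
feasible. For any rational $0<\mu<L$, no algorithm separates the systems whose
envelope is close to the smallest value allowed by curvature from those that
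do not improve an a priori bound at all. Consequently, there is no computable
bound on the dimension needed to exhibit a bad pair, and some guarantees hold
in every $\R^n$ but fail in Hilbert space. Uncomputability also holds without
regularization for finite sums with an unrestricted number of convex
Polyak--{\L}ojasiewicz components. The proof is a reduction from
$\mathrm{MIP}^*=\mathrm{RE}$. Its main step extracts matrices from the
nonlinear gradients of an admissible pair, with an error independent of the
dimension.
\end{abstract}

\section{Introduction}

Suppose that $\widehat x$ minimizes a surrogate $\widetilde F$ to accuracy
$\varepsilon$ and is then judged by a target $F$. Both functions are
$\mu$-strongly convex and $L$-smooth. Whatever else is known about them
determines a best possible guarantee: the supremum of $F(\widehat x)-F^\star$
over all consistent pairs, in all dimensions. Bounja, Achchab and
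Sakat~\cite{BAS} call this number the \emph{envelope} and determine it for one
thresholded, one-sided comparison. Their problem differs from ordinary
performance estimation because the two functions are coupled at every point of
a sublevel set. One would like a general method for such problems, playing the
role that semidefinite programming plays when only finitely many points are
constrained. We prove that there is none.

Write $f=F-F^\star$ and $h=\widetilde F-\inf\widetilde F$, and let
$f_\lambda,h_\lambda$ be their Moreau regularizations, with $f_0=f$ and
$h_0=h$. Assume an a priori bound $f\le D$ on the selected set
$\{h\le\varepsilon\}$. Assume also finitely many inequalities
\begin{equation}\label{eq:linear}
\sum_i\alpha_i f_{\lambda_i}(x)\le\delta+\sum_i\beta_i h_{\lambda_i}(x)
\qquad\text{whenever }h(x)\le\Lambda ,
\end{equation}
where all data, including the validation level $\Lambda\ge\varepsilon$, are
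rational. Put $\rho=\mu/L$. The envelope $\Env$ of a feasible system lies
between the curvature floor $\rho\varepsilon$ and $D$.

The main result (Theorem~\ref{thm:main}) is that the two ends of this interval
cannot be told apart. For any rationals $0<\mu<L$, $\varepsilon>0$ and
$\rho\varepsilon<t\le D$, no algorithm separates
\begin{equation}\label{eq:gap}
\Env<t\qquad\text{from}\qquad\Env=D,
\end{equation}
even among strictly feasible systems. More precisely, every sound
certification procedure fails to improve $D$ on some system with $\Env<t$.
The dimension needed to exhibit a large loss admits no computable bound. Some
systems have $\Env<t$ and yet allow the loss $D$ in an infinite-dimensional
Hilbert space (Corollary~\ref{cor:dimension}). Their guarantee is true in
every $\R^n$, but no argument valid in general Hilbert spaces proves it. The
gap \eqref{eq:gap} also holds for unregularized comparisons between the
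components of two finite sums, if the components are convex, satisfy the
Polyak--{\L}ojasiewicz inequality, and are unrestricted in number
(Corollary~\ref{cor:PL}).

The comparison in \cite{BAS} is one-sided and involves no regularization.
Either property alone rules out these phenomena for a pair of objectives
(Propositions~\ref{prop:fixed} and~\ref{prop:onesided}).

\paragraph{Relation to previous work.}
Performance estimation \cite{DT} and smooth strongly convex interpolation
\cite{THG} reduce many worst-case problems to semidefinite programs. For
classes with no known exact interpolation conditions, one works with
relaxations and tries to strengthen them \cite{AKZ,RHT,ZG}. Comparison of
objectives through their Moreau regularizations on bounded sets is classical
in variational stability \cite{AW86,AW91}.

The source of undecidability here is the theorem $\mathrm{MIP}^*=\mathrm{RE}$
of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}, which we use as a
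black box. We phrase it through game graphs, as in \cite{MRV,MSS}. Earlier
undecidability results for operator relations include \cite{Slofstra,Fritz},
and the link between computability and finite-dimensional approximation
appears in \cite{FNT}. These results concern linear operators. Our objectives
need not be quadratic and our constraints have slack, so their gradients are
at best almost additive. In high dimension, almost additive maps can be far
from all linear maps \cite{KP}. We overcome this by linearizing in Gaussian
mean square on a subspace chosen by an extremal principle
(Proposition~\ref{prop:extract}). The Hermite computation that starts this
argument follows the idea of the linearity test of Khot and
Moshkovitz~\cite{KM}.

Section~\ref{sec:information} defines the model and treats the two solvable
cases. Sections~\ref{sec:geometry} and~\ref{sec:gauss} contain the encoding
and the linearization. The main theorem is proved in Section~\ref{sec:main},
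and its consequences in Section~\ref{sec:consequences}.

\section{Selected comparison information}\label{sec:information}

Throughout, $0<\mu<L$, $\varepsilon>0$ and $D>\rho\varepsilon$ are fixed
rationals. For a nonzero real Hilbert space $H$, let $\F(H)$ be the class of
$\mu$-strongly convex functions with $L$-Lipschitz gradient. A
\emph{normalized pair} consists of $f,h\in\F(H)$ with
\[
\min f=f(z)=0,\qquad \min h=h(0)=0 .
\]
Thus $z$ always denotes the target minimizer. Put $\A_c(h)=\{h\le c\}$. For
$\lambda>0$, let $f_\lambda(x)=\min_y\{f(y)+\|x-y\|^2/(2\lambda)\}$. The
gradient of $f_\lambda$ is $L$-Lipschitz, and
\begin{equation}\label{eq:prox}
f_\lambda(x)=f(y)+\tfrac\lambda2\|\nabla f(y)\|^2,\qquad
\nabla f_\lambda(x)=\nabla f(y),\qquad\text{where }y+\lambda\nabla f(y)=x .
\end{equation}

A \emph{comparison system} $\Sys$ consists of rationals
$\Lambda\ge\varepsilon$ and $\lambda_1,\dots,\lambda_k\ge0$, and a function
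$\Theta:\R^{2k}\to\R$ built from rational affine functions by finitely many
maxima and minima. A normalized pair is \emph{admissible} if $f\le D$ on
$\A_\varepsilon(h)$ and
\begin{equation}\label{eq:system}
\Theta\bigl(f_{\lambda_1}(x),\dots,f_{\lambda_k}(x),
h_{\lambda_1}(x),\dots,h_{\lambda_k}(x)\bigr)\le0
\qquad(x\in\A_\Lambda(h)).
\end{equation}
Its \emph{loss} is $\sup_{\A_\varepsilon(h)}f$. Let $\Env_n(\Sys)$ be the
supremum of the losses of admissible pairs on $\R^n$, with
$\sup\emptyset=-\infty$, and let
\[
\Env(\Sys):=\sup_{n\ge1}\Env_n(\Sys).
\]
We call the system
\begin{itemize}
\item \emph{linear} if it is a finite list of inequalities \eqref{eq:linear};
\item \emph{unregularized} if $k=1$ and $\lambda_1=0$;
\item \emph{one-sided} if $\Theta$ is nondecreasing in its first $k$ arguments
and nonincreasing in the others.
\end{itemize}
The constraint $f\le d+(h-c)_+$ of \cite{BAS} is unregularized and one-sided.
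The Attouch--Wets estimate $|f_\lambda-h_\lambda|\le\delta$ is linear. So is
$|(f-f_\lambda)-(h-h_\lambda)|\le\delta$, which compares the actual and the
predicted proximal decrease.

The selected set contains the ball of radius $\sqrt{2\varepsilon/L}$ about the
origin. Hence every loss is at least $\rho\varepsilon$, as in the barrier
argument of \cite{BAS}. Equality holds for the \emph{reference pair}
\[
f(x)=\tfrac\mu2\|x\|^2,\qquad h(x)=\tfrac L2\|x\|^2 .
\]
We say that $\Sys$ is \emph{strictly feasible} if this pair satisfies
\eqref{eq:system} with strict inequality. An algorithm \emph{accepts} an input
if it halts on it.

\subsection{Fixed dimension and unregularized comparisons}

\begin{proposition}[Certification in fixed dimension]\label{prop:fixed}
There is an algorithm which, given $\Sys$, $n$ and a rational $t$, accepts
exactly when $\Env_n(\Sys)<t$. If $\Sys$ is unregularized, then
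$\Env=\max\{\Env_1,\Env_2\}$, so every true statement $\Env(\Sys)<t$ can be
certified.
\end{proposition}

\begin{proof}
Enumerate $\mathbb Q^n$ as $x_1=0,x_2,\dots$. Let $(\mathrm P_N)$ assert that
there are a normalized pair on $\R^n$ and $\widehat x\in\A_\varepsilon(h)$
with $f(\widehat x)\ge t-1/N$ such that, for $i\le N$, we have $f(x_i)\le D$
if $h(x_i)<\varepsilon$, and \eqref{eq:system} at $x_i$ if $h(x_i)<\Lambda$.
By \eqref{eq:prox}, this concerns values and gradients at finitely many
points. Such data extend to a member of $\F(\R^n)$ exactly when they satisfy
the pairwise quadratic inequalities of \cite{THG}. Thus $(\mathrm P_N)$ is
decidable by Tarski's theorem. Accept as soon as some $(\mathrm P_N)$ is
false.

If $\Env_n\ge t$, every $(\mathrm P_N)$ holds. Conversely, suppose that they
all hold. The bound $f(0)\le D$ keeps $z$ bounded. By Arzel\`a--Ascoli, a
subsequence of the witnesses converges locally uniformly, together with
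gradients and regularizations. The limit is admissible, since the rational
points of $\{h<c\}$ are dense in $\A_c(h)$ for $c>0$. Its loss is at least
$t$.

For an unregularized system, restriction to a nonzero subspace containing $z$
and $\widehat x$ preserves admissibility and $f(\widehat x)$.
\end{proof}

\subsection{One-sided comparisons}

\begin{proposition}[Exact one-sided envelopes]\label{prop:onesided}
If $\Sys$ is one-sided, then $\Env=\max_{n\le4}\Env_n$. This value is
$-\infty$ or an algebraic number, and it can be computed exactly from $\Sys$.
\end{proposition}

\begin{proof}
Take an admissible pair and $\widehat x\in\A_\varepsilon(h)$. Let $\phi$ be
either $f-\frac\mu2\|\cdot-z\|^2$ or $\frac L2\|\cdot\|^2-h$. It is convex and
$(L-\mu)$-smooth, with minimum zero. Put $u=\nabla\phi(\widehat x)$,
$b=\phi^*(u)$ and
\[
\psi_{u,b}(x):=\max_{0\le\theta\le1}
\Bigl\{\theta(\ip ux-b)+\frac{\theta(1-\theta)}{2(L-\mu)}\|u\|^2\Bigr\}.
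\]
This function is convex and $(L-\mu)$-smooth. Strong convexity of $\phi^*$ on
the segment $[0,u]$ gives $0\le\psi_{u,b}\le\phi$, and $\theta=1$ gives
$\psi_{u,b}(\widehat x)=\phi(\widehat x)$. We obtain a normalized pair
\[
\underline f=\tfrac\mu2\|\cdot-z\|^2+\psi_{u,b}\le f,\qquad
\overline h=\tfrac L2\|\cdot\|^2-\psi_{u',b'}\ge h,
\]
with the same values at $\widehat x$. Regularization preserves order and
$\A_c(\overline h)\subset\A_c(h)$, so the new pair is admissible.

A subspace containing $z,u,u',\widehat x$ is invariant under the proximal maps
of both new functions. Restriction to it therefore commutes with
regularization. Hence $\Env$ is the supremum over admissible pairs of this
parametric form in dimension at most four. That is a semialgebraic problem
with rational data, which quantifier elimination solves.
\end{proof}

\section{Rigid fixed-curvature geometry}\label{sec:geometry}

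For a general linear system neither reduction applies. We now show that such
systems can express relations between noncommuting projections.

\subsection{Projection systems}

Let $G$ be a finite simple graph whose vertex set $V$ is partitioned into
$s\ge2$ cliques $Q_1,\dots,Q_s$. A \emph{solution} of $G$ is a family of
orthogonal projections on a nonzero Hilbert space such that
\begin{equation}\label{eq:solution}
\sum_{v\in Q_i}E_v=I\quad(1\le i\le s),\qquad
E_uE_v=0\quad(uv\text{ an edge}).
\end{equation}
The \emph{defect} $\dft(G)$ is the infimum of $d^{-1}\sum_{uv}\|E_uE_v\|_F^2$,
summed over edges, over all $d\ge1$ and all orthogonal projections on $\R^d$
satisfying the first group of relations. Here $\|\cdot\|_F$ is the Frobenius
norm.

\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen]\label{thm:MIP}
There is an algorithm that maps each Turing machine $\M$ to such a graph
$G_\M$. If $\M$ halts, then $G_\M$ has a finite-dimensional solution.
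Otherwise $\dft(G_\M)>0$.
\end{theorem}

Indeed, \cite{JNVWY} constructs a two-player game that has a perfect
finite-dimensional synchronous strategy if $\M$ halts, and entangled value at
most $1/2$ otherwise; see also \cite[Theorem~1.1]{BCV}. Take one clique of
answers for each player and question. Join answers of different players if
their questions can be asked together and the answers lose. A perfect
synchronous strategy is a solution, with $\mathbb C^d$ regarded as $\R^{2d}$.
Conversely, on a maximally entangled state the answers $u,v$ have probability
$d^{-1}\|E_uE_v\|_F^2$. Zero defect would thus give entangled value one.

\subsection{The comparison systems of a graph}

Introduce the label sets
\[
\I=\{0\}\cup(V\times\{\pm\}),\qquad \J=\{0\}\cup(\{1,2\}\times\{\pm\}).
\]
Choose distinct rationals $(\sigma_a)_{a\in\I}$ and distinct rationals
$(\tau_b)_{b\in\J}$ in $[1/L,1/\mu]$ such that
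\begin{equation}\label{eq:poles}
\sigma_0=1/\mu,\qquad\tau_0=1/L,\qquad
\varepsilon\max_b\tau_b<D\min_a\sigma_a .
\end{equation}
This is possible because $\rho\varepsilon<D$. For any normalized pair, define
functions $p_a$ and $r_b$ by
\[
f_i=\sum_{a\in\I}\frac{p_a}{\sigma_a+i}\quad(0\le i<|\I|),\qquad
h_i=\sum_{b\in\J}\frac{r_b}{\tau_b+i}\quad(0\le i<|\J|),
\]
where $i$ is an integer. Cauchy matrices are invertible, so $p_a$ and $r_b$
are fixed rational linear combinations of regularizations. Write
$p_X=\sum_{a\in X}p_a$ and $r_Y=\sum_{b\in Y}r_b$.

A \emph{test} is a triple $(X,Y,\gamma)$ of one of two kinds.
\begin{enumerate}
\item[(a)] For sign vectors $\xi\in\{\pm\}^V$ and $\zeta\in\{\pm\}^2$, at
least one of which is constant, take $X_\xi=\{(v,\xi_v):v\in V\}$,
$Y_\zeta=\{(1,\zeta_1),(2,\zeta_2)\}$ and $\gamma=1/2$.
\item[(b)] For a set $S\subset V$ that is a single vertex or an edge, take
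$X=S\times\{\pm\}$. Take either $Y=\{1\}\times\{\pm\}$ and $\gamma=1/s$, or
$Y=\{2\}\times\{\pm\}$ and $\gamma=1-1/s$.
\end{enumerate}
Consider the conditions
\begin{gather}
f_\lambda=\sum_a\frac{p_a}{\sigma_a+\lambda},\qquad
h_\lambda=\sum_b\frac{r_b}{\tau_b+\lambda},\label{eq:C1}\\
p_0=r_0,\label{eq:C2}\\
p_X+r_Y\le\theta\,r_\J+
\Bigl\lceil\frac D\mu\Bigl(1+\frac1{\theta-1-\sqrt\gamma}\Bigr)\Bigr\rceil
\label{eq:C3}
\end{gather}
for all rational $\lambda\ge0$, all tests, and all rational
$\theta>1+\sqrt\gamma$. Splitting each identity in two gives a computable
sequence of rational linear inequalities. Let $\Sys_{G,j}$ consist of the
first $j$ of them, each relaxed by $1/j$, at the level
$\Lambda=\varepsilon+j$.

The admissible classes decrease with $j$. For the reference pair,
$p_0=r_0=\|x\|^2/2$ and all other coefficients vanish. Hence every
$\Sys_{G,j}$ is linear and strictly feasible.

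\begin{lemma}[A solution gives the maximal loss]\label{lem:complete}
If $G$ has a solution, there is a normalized quadratic pair with loss $D$ that
satisfies \eqref{eq:C1}--\eqref{eq:C3} everywhere. Its dimension is finite if
that of the solution is finite.
\end{lemma}

\begin{proof}
We use a Naimark dilation. Let $\overline P_v$ be the coordinate projections
of $H_1=\bigoplus_v\ran E_v$. The map $Jy=s^{-1/2}(E_vy)_v$ is an isometry
into $H_1$. Put $\overline R_1=JJ^*$ and $\overline R_2=I-JJ^*$. If
$y=(y_v)$ is supported on a vertex or an edge, then
\begin{equation}\label{eq:isoclinic}
\|\overline R_1y\|^2=s^{-1}\Bigl\|\sum_vy_v\Bigr\|^2=s^{-1}\|y\|^2 .
\end{equation}
Let $\mathsf Z,\mathsf X$ be anticommuting reflections of $\R^2$. On
$H_1\otimes\R^2$ set $P_0=R_0=0$ and
\[
P_{v,\pm}=\overline P_v\otimes\tfrac12(I\pm\mathsf Z),\qquad
R_{i,\pm}=\overline R_i\otimes\tfrac12(I\pm\mathsf X).
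\]
Every test satisfies $P_XR_YP_X=\gamma P_X$. For kind~(b) this is
\eqref{eq:isoclinic}. For kind~(a) it holds because $2P_X-I$ and $2R_Y-I$
anticommute. Consequently
$\|P_X+R_Y\|\le1+\|R_YP_X\|\le1+\sqrt\gamma$.

Define
\[
f(x)=\sum_a\frac{\|P_a(x-z)\|^2}{2\sigma_a},\qquad
h(x)=\sum_b\frac{\|R_bx\|^2}{2\tau_b}.
\]
Then $p_a=\frac12\|P_a(x-z)\|^2$ and $r_b=\frac12\|R_bx\|^2$, and
\eqref{eq:C1} and \eqref{eq:C2} hold. The loss is continuous and unbounded in
$z$. By \eqref{eq:poles} it is below $D$ at $z=0$. Choose $z$ so that it
equals $D$; then $\|z\|^2/2\le D/\mu$. Finally, \eqref{eq:C3} follows from
\[
\|P_X(x-z)\|^2\le\|P_Xx\|^2+\eta\|x\|^2+(1+1/\eta)\|z\|^2,
\qquad\eta=\theta-1-\sqrt\gamma. \qedhere
\]
\end{proof}

\subsection{Exact comparisons force quadratics}

In this subsection $H$ is any Hilbert space. Suppose that \eqref{eq:C1} holds
on all of $H$. The formula
$f_\lambda(x)=\max_w\{\ip wx-f^*(w)-\lambda\|w\|^2/2\}$ shows that
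$f_\lambda(x)$ is convex in $\lambda>0$, with subgradient
$-\frac12\|\nabla f_\lambda(x)\|^2$. Thus \eqref{eq:C1} extends to real
$\lambda>0$, and
\[
\sum_a\frac{2p_a}{(\sigma_a+\lambda)^2}
=\Bigl\|\sum_a\frac{\nabla p_a}{\sigma_a+\lambda}\Bigr\|^2 .
\]
Compare the double poles of these rational functions of $\lambda$, and note
that $\lambda f_\lambda(x)\to\frac12\|x-z\|^2$ as $\lambda\to\infty$. With the
same argument for $h$, this gives
\begin{equation}\label{eq:eikonal}
\|\nabla p_a\|^2=2p_a,\quad\|\nabla r_b\|^2=2r_b,\quad
p_\I(x)=\tfrac12\|x-z\|^2,\quad r_\J(x)=\tfrac12\|x\|^2 .
\end{equation}
The first step of the next proof is the classical description of entire
eikonal solutions by their characteristics.

\begin{lemma}[Conic decomposition]\label{lem:cones}
Let finitely many functions $p_a$ on $H$ have Lipschitz gradients, with
$\|\nabla p_a\|^2=2p_a$ and $\sum_ap_a(x)=\|x\|^2/2$. Then the vectors
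$\nabla p_a(x)$ are pairwise orthogonal. For every label set $X$,
\[
K_X:=\{x:p_a(x)=0\text{ for all }a\notin X\}
\]
is a closed convex cone, and $\nabla p_X$ is the metric projection onto it.
\end{lemma}

\begin{proof}
Consider one solution $p$ of $\|\nabla p\|^2=2p$ and put $u=\sqrt{2p}$. On
$\{u>0\}$ the gradient of $u$ is locally Lipschitz and has norm one, so $u$ is
$1$-Lipschitz. Along a gradient curve $u$ changes at unit rate. The curve is
therefore straight, and it can end only where $u=0$. Thus, if $u(x)>0$ and
$e=\nabla u(x)$, then $u(x+te)=u(x)+t$ for all $t\ge-u(x)$. Letting
$t\to\infty$ in $u(y)\ge u(x)+t-\|y-x-te\|$ gives
$u(y)\ge u(x)+\ip e{y-x}$. Since also $u\ge0$, the function $u$ is convex.
Taking $t=-u(x)$ shows that $u=\dist(\cdot,C)$ for the closed convex set
$C=\{u=0\}$. Hence $\nabla p(x)=x-\Pi_Cx$, where $\Pi_C$ is the metric
projection.

Apply this to each $p_a$. Since $0\in C_a$,
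\[
\ip x{\nabla p_a(x)}-2p_a(x)=\ip{\Pi_{C_a}x}{x-\Pi_{C_a}x}\ge0 .
\]
The left sides sum to zero, so each vanishes. Therefore $p_a$ is positively
homogeneous of degree two and $C_a$ is a cone. By Moreau's decomposition,
$\nabla p_a$ is the projection onto the polar cone
$C_a^\circ=\{x:p_a(x)=\|x\|^2/2\}=K_{\{a\}}$. This cone lies in $C_{a'}$ for
$a'\ne a$, so $\ip{\nabla p_a}{\nabla p_{a'}}\le0$. These inner products sum
to $\|x\|^2-\sum_a2p_a=0$, so they all vanish. It follows that
$\|\nabla p_X\|^2=2p_X$, and the same reasoning applies to $p_X$.
\end{proof}

Projections onto cones are in general nonlinear. The tests of kind~(a) make
them linear, and those of kind~(b) then recover the graph.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let functions $p_a,r_b$ with Lipschitz gradients satisfy \eqref{eq:C2},
\eqref{eq:C3} and \eqref{eq:eikonal} on $H$. Then
$P_a=\nabla p_a(z+\cdot)$ and $R_b=\nabla r_b$ are linear orthogonal
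projections. Put $\overline P_v=P_{v,+}+P_{v,-}$ and
$\overline R=R_{1,+}+R_{1,-}$. Either $z=0$ and $P_0=R_0=I$, or
$\overline R\ne0$ and the operators
\[
E_v=s\,\overline R\,\overline P_v\overline R
\]
form a solution of $G$ on $\ran\overline R$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cones}, $P_X$ and $R_Y$ are the projections onto closed
convex cones $K_X$ and $K'_Y$. Evaluate \eqref{eq:C2} and \eqref{eq:C3} at
$tx$, divide by $t^2$, and let $t\to\infty$ and then
$\theta\downarrow1+\sqrt\gamma$. We get
\begin{equation}\label{eq:blowdown}
\|P_0x\|=\|R_0x\|,\qquad
\|P_Xx\|^2+\|R_Yx\|^2\le(1+\sqrt\gamma)\|x\|^2 .
\end{equation}
Take unit vectors $x\in K_X$ and $y\in K'_Y$ with $\alpha=\ip xy>0$. Both
projections of $x+y$ have norm at least $1+\alpha$, while
$\|x+y\|^2=2(1+\alpha)$. Hence $\alpha\le\sqrt\gamma$. For every test,
therefore,
\begin{equation}\label{eq:angle}
\|R_Yx\|^2\le\gamma\|x\|^2\quad(x\in K_X),\qquad
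\|P_Xy\|^2\le\gamma\|y\|^2\quad(y\in K'_Y).
\end{equation}

Fix a test of kind~(a). All four choices $(\pm\xi,\pm\zeta)$ are tests. With
indices modulo four, put
\[
N_0=K_{X_\xi},\quad N_1=K'_{Y_\zeta},\quad
N_2=K_{X_{-\xi}},\quad N_3=K'_{Y_{-\zeta}} .
\]
A unit vector $x\in N_i$ has $P_0x=R_0x=0$. It is thus the orthogonal sum of
its projections onto $N_{i-1}$ and $N_{i+1}$. By \eqref{eq:angle}, both have
norm exactly $1/\sqrt2$.

Suppose that $x_{i-1}\in N_{i-1}$ and $x_i\in N_i$ are unit vectors with inner
product $1/\sqrt2$. Equality holds in
\[
\ip{x_{i-1}}{x_i}\le\ip{x_{i-1}}{\Pi_{N_{i-1}}x_i}\le1/\sqrt2 ,
\]
so $\Pi_{N_{i-1}}x_i=x_{i-1}/\sqrt2$. Consequently
$x_{i+1}:=\sqrt2\,x_i-x_{i-1}$ is a unit vector of $N_{i+1}$, and
$\ip{x_i}{x_{i+1}}=1/\sqrt2$. Start from any unit $x_i\in N_i$ and
$x_{i+1}=\sqrt2\,\Pi_{N_{i+1}}x_i$. The recurrence gives $x_{i+4}=-x_i$. Thus
each $N_i$ is a symmetric convex cone, hence a subspace.

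Every $\xi$ and every $\zeta$ occurs in a test, and
$K_{\{(v,\pm)\}}=\bigcap_{\xi_v=\pm}K_{X_\xi}$. So $P_a$ is linear for
$a\ne0$, and then so is $P_0=I-\sum_{a\ne0}P_a$. The same holds for the $R_b$.

If all $\overline P_v$ vanish, then $P_0=R_0=I$, and \eqref{eq:C2} at the
origin gives $z=0$. Suppose that some $\overline P_v\ne0$. For a vertex or
edge $S$, put $\overline P_S=\sum_{v\in S}\overline P_v$. On its range $R_0$
vanishes, so the two bounds \eqref{eq:angle} of kind~(b) add up to an
equality. Hence
$\overline P_S\overline R\,\overline P_S=\overline P_S/s$. In particular
$\overline R\ne0$, $\overline P_v\overline R\,\overline P_v=\overline P_v/s$,
and $\overline P_u\overline R\,\overline P_v=0$ on edges. The $E_v$ are
therefore orthogonal projections with $E_uE_v=0$ on edges. Each clique sum is
a projection below $\overline R$, while
\[
\sum_{v\in V}E_v=s\,\overline R(I-P_0)\overline R=s\,\overline R .
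\]
So each of the $s$ clique sums equals $\overline R$.
\end{proof}

\section{Gaussian linearization}\label{sec:gauss}

The exact conditions hold only in a limit of admissible pairs, and this limit
may be infinite-dimensional. A solution there does not by itself imply
$\dft(G)=0$. We must use the fact that it is a limit of Lipschitz maps on
finite-dimensional spaces.

Call $T:\R^n\to\R^n$ \emph{$(\ell,\eta)$-almost linear} if it is
$\ell$-Lipschitz and positively homogeneous, and
\[
\|T(x+y)-Tx-Ty\|\le\eta(\|x\|+\|y\|)\qquad(x,y\in\R^n).
\]
For a subspace $W$, let $g_W$ be a standard Gaussian vector in $W$. Define the
matrix $T_W=\E[T(g_W)g_W^\top]$. It vanishes on $W^\perp$, but its range need
not lie in $W$.

\begin{lemma}[Linearization on a subspace]\label{lem:gauss}
If $T$ is $(\ell,\eta)$-almost linear, then $\|T_W\|\le\ell$. Every centered
Gaussian vector $y$ in $W$ with covariance at most $\beta^2I$ satisfies
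\[
\|Ty-T_Wy\|_{L^2}\le6\beta\eta\sqrt{\dim W}.
\]
\end{lemma}

\begin{proof}
By Gaussian integration by parts, $T_W$ is the mean Jacobian of
$T\circ\Pi_W$, which gives the norm bound. Put $w=\dim W$. The Hermite
expansion $\sum_kN_k$ of $N=T-T_W$ on $W$ has $N_1=0$. Let $g,g'$ be
independent copies of $g_W$, and let $g''=(g+g')/\sqrt2$. Then
\[
\|Ng''-(Ng+Ng')/\sqrt2\|_{L^2}\le\eta\sqrt{2w}.
\]
The conditional expectation of this difference given $g''$ is
$\sum_k(1-2^{(1-k)/2})N_k(g'')$. For $k\ne1$ the multipliers have modulus at
least $1-2^{-1/2}$. Hence $\|Ng\|_{L^2}\le5\eta\sqrt w$.

By homogeneity assume $\beta=1$. Choose an independent centered Gaussian $y'$
such that $y_\pm=y\pm y'$ are standard in $W$. Since $2y=y_++y_-$,
\[
2\|Ny\|\le\|Ny_+\|+\|Ny_-\|+\eta(\|y_+\|+\|y_-\|).
\]
Taking $L^2$ norms proves the claim.
\end{proof}

The solution in Proposition~\ref{prop:rigid} may occupy a vanishing fraction
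of the ambient dimension, so averaging over $\R^n$ could erase it. We need a
subspace on which it is almost invariant and its unit is almost the identity.

\begin{proposition}[Extraction of matrices]\label{prop:extract}
Let $P$ and $T_v$, $v\in V$, be $(\ell,\eta)$-almost linear on $\R^n$, with
$\eta\le1$. Let $T$ range over these maps. Assume that
\begin{enumerate}
\item[(i)] $|\ip{Tx}y-\ip x{Ty}|\le\eta\|x\|\|y\|$ for all $x,y$;
\item[(ii)] the maps $T\circ T-T$, $P\circ T-T$, $\sum_{v\in Q_i}T_v-P$, and
$T_u\circ T_v$ for adjacent $u,v$, have norm at most $\eta\|x\|$ at every $x$;
\item[(iii)] $\ip{x}{Px}\ge3/4$ at two opposite unit vectors.
\end{enumerate}
Then $\dft(G)\le C\eta$, where $C$ depends only on $G$ and $\ell$.
\end{proposition}

\begin{proof}
By compactness of the Grassmannians, some subspace $U$ maximizes
\[
\Psi(U):=\E\ip{g_U}{Pg_U}-\tfrac12\dim U .
\]
The maximum is positive by (iii), so $d=\dim U\ge1$. Put
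$W=U+\sum_T\ran T_U$; then $\dim W\le(|V|+2)d$. For matrices write
$B\approx B'$ if $\|B-B'\|_F=O(\sqrt{\eta d})$. For random vectors use the
same notation with the $L^2$ norm. All constants depend only on $G$ and
$\ell$, and all matrices below have operator norm $O(1)$.

Write the compression of $P_W$ to $W$ as $A+A'$, with $A$ symmetric and $A'$
antisymmetric. Apply (i) to $x=g_W$ and $y=A'g_W$, and take expectations.
Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:symmetric}
2\|A'\|_F^2=\tr\bigl((A+A')^\top A'\bigr)-\tr\bigl((A+A')A'\bigr)=O(\eta d).
\end{equation}

We next use maximality. Work on $W$ and put $N=A-\frac12I$. By
Lemma~\ref{lem:gauss},
\[
\Psi(U')=\tr(N\Pi_{U'})+O(\eta d)\qquad\text{for every }U'\subset W .
\]
Let $\Pi$ be the spectral projection of $N$ for $(0,\infty)$, and let
$\Delta=\Pi-\Pi_U$. Comparing $U$ with $\ran\Pi$ yields
$\tr(N\Delta)\le O(\eta d)$. Direct expansion gives
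$\Delta^2=\Pi\Delta\Pi-(I-\Pi)\Delta(I-\Pi)$, so
$\tr(|N|\Delta^2)=\tr(N\Delta)$. Therefore
\[
\|\Delta N\|_F^2\le\|N\|\tr(|N|\Delta^2)=O(\eta d).
\]
For matrices $B$ with range in $W$, we claim that
\begin{equation}\label{eq:capture}
AB\approx B\ \Longrightarrow\ \Pi_UB\approx B,
\qquad
AB\approx0\ \Longrightarrow\ \Pi_UB\approx0 .
\end{equation}
In both cases $B\approx\pm2NB$, so $\Delta B\approx0$. The claim follows from
the spectral bounds $\|(I-\Pi)B\|_F\le2\|(A-I)B\|_F$ and
$\|\Pi B\|_F\le2\|AB\|_F$.

By Lemma~\ref{lem:gauss}, the Lipschitz bound and (ii),
\[
P_WT_Ug_U\approx P(T_Ug_U)\approx P(Tg_U)\approx Tg_U\approx T_Ug_U .
\]
With \eqref{eq:symmetric} this gives $AT_U\approx T_U$ for every $T$,
including $T=P$. Also $P_Wg_U\approx Pg_U\approx P_Ug_U$, so
$A(\Pi_U-P_U)\approx0$. Now \eqref{eq:capture} yields
\[
\Pi_UT_U\approx T_U,\qquad P_U\approx\Pi_UP_U\approx\Pi_U .
\]
Let $\widehat T_v$ be the compression of $(T_v)_U$ to $U$. For an operator $B$
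on $U$, Lemma~\ref{lem:gauss} shows that
$T_v(Bg_U)\approx\widehat T_vBg_U$. Hence (ii) becomes
\[
\widehat T_v^2\approx\widehat T_v,\qquad
\sum_{v\in Q_i}\widehat T_v\approx I_U,\qquad
\widehat T_u\widehat T_v\approx0\quad(uv\text{ an edge}).
\]
The argument for \eqref{eq:symmetric} gives
$\widehat T_v\approx\widehat T_v^\top$, so we may replace $\widehat T_v$ by
its symmetric part.

It remains to round to exact projections, which is standard. For a clique
$Q_i=\{v_1,\dots,v_k\}$ put $Y=\sum_mm\widehat T_{v_m}$. For each fixed
polynomial $\pi$, the relations give
$\pi(Y)\approx\sum_m\pi(m)\widehat T_{v_m}$. In particular
$\prod_m(Y-mI)\approx0$. We have
$|\prod_m(y-m)|\ge2^{1-k}\dist(y,\{1,\dots,k\})$, so rounding the eigenvalues
of $Y$ to this set produces $Y'\approx Y$. Taking Lagrange polynomials for
$\pi$ shows that the spectral projections $E_{v_m}$ of $Y'$ satisfy
$E_{v_m}\approx\widehat T_{v_m}$. They sum to $I_U$ on each clique, and
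$\|E_uE_v\|_F^2=O(\eta d)$ on edges.
\end{proof}

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The \emph{ultraproduct} of
spaces $\R^{n_j}$ is the Hilbert space of bounded sequences $[x_j]$, with
inner product $\lim_{\mathcal U}\ip{x_j}{y_j}$, modulo sequences of norm zero.
A map $T$ on it is \emph{induced} if $T[x_j]=[T^jx_j]$ for uniformly Lipschitz
maps $T^j$ with $T^j0=0$. The $T^j$ need not be linear. Linear combinations
and compositions of induced maps are induced.

\begin{corollary}[Induced solutions have zero defect]\label{cor:induced}
Let $P\ne0$ and $E_v$ be induced linear orthogonal projections on an
ultraproduct of Euclidean spaces. If $\sum_{v\in Q_i}E_v=P$ for all $i$ and
$E_uE_v=0$ on edges, then $\dft(G)=0$.
\end{corollary}

\begin{proof}
Replace each inducing map $T^j$ by $x\mapsto\|x\|T^j(x/\|x\|)$. The new maps
are positively homogeneous and uniformly Lipschitz. They induce the same
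operator, because that operator is linear. Let $\eta_j$ be the least constant
for which almost linearity, (i) and (ii) hold at index $j$. Then
$\lim_{\mathcal U}\eta_j=0$, since otherwise normalized violating vectors
would violate one of the corresponding identities in the ultraproduct. A unit
vector of $\ran P$ gives (iii) for $\mathcal U$-almost every $j$. Apply
Proposition~\ref{prop:extract}.
\end{proof}

\section{Uncomputability of the envelope}\label{sec:main}

For a Turing machine $\M$, write $\Sys_{\M,j}=\Sys_{G_\M,j}$.

\begin{theorem}[Uncomputable fixed-curvature envelope]\label{thm:main}
Fix rationals $0<\mu<L$, $\varepsilon>0$ and $D>\rho\varepsilon$. The strictly
feasible linear systems $\Sys_{\M,j}$ are computable from $(\M,j)$ and have
the following properties.
\begin{enumerate}
\item[(i)] If $\M$ halts, then $\Env(\Sys_{\M,j})=D$ for every $j$. This value
is attained by a quadratic pair that satisfies all comparisons strictly.
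\item[(ii)] If $\M$ does not halt, then
$\Env(\Sys_{\M,j})\to\rho\varepsilon$ as $j\to\infty$.
\end{enumerate}
Consequently, for $\rho\varepsilon<t\le D$, no algorithm accepts every
strictly feasible linear system with $\Env<t$ while accepting none with
$\Env=D$.
\end{theorem}

\begin{proof}
Part~(i) follows from Theorem~\ref{thm:MIP} and Lemma~\ref{lem:complete}.

For (ii), the envelopes are nonincreasing and at least $\rho\varepsilon$.
Suppose that their limit exceeds some $t'>\rho\varepsilon$. Choose a pair
$(f^j,h^j)$ on $\R^{n_j}$ admissible for $\Sys_{\M,j}$, and
$\widehat x_j\in\A_\varepsilon(h^j)$ with $f^j(\widehat x_j)\ge t'$. The
points $\widehat x_j$ are bounded. So are the minimizers $z_j$, because
$f^j(0)\le D$. On the ultraproduct $H$ define
\[
f[x_j]=\lim_{\mathcal U}f^j(x_j),\qquad h[x_j]=\lim_{\mathcal U}h^j(x_j).
\]
These are well defined because the functions are uniformly bounded and
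uniformly Lipschitz on bounded sets. The inequalities
\[
\tfrac\mu2\|y-x\|^2\le f^j(y)-f^j(x)-\ip{\nabla f^j(x)}{y-x}
\le\tfrac L2\|y-x\|^2
\]
pass to the limit, as do those for $h^j$. Thus $(f,h)$ is a normalized pair,
with $z=[z_j]$ and $\nabla f[x_j]=[\nabla f^j(x_j)]$. Proximal points of
bounded sequences are bounded. By \eqref{eq:prox}, the regularizations and
their gradients also pass to the limit, and hence so do $p_a$, $r_b$ and their
gradients.

A bounded sequence $(x_j)$ lies in $\A_{\varepsilon+j}(h^j)$ for all large
$j$. Each listed inequality is eventually imposed, with slack tending to zero.
Therefore \eqref{eq:C1}--\eqref{eq:C3}, and with them \eqref{eq:eikonal}, hold
on all of $H$.

Apply Proposition~\ref{prop:rigid}. The maps $\nabla p_a^j(z_j+\cdot)$ and
$\nabla r_b^j$ are uniformly Lipschitz and vanish at the origin. So $P_a$ and
$R_b$ are induced, and so are $\overline R$ and $E_v$. In the second
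alternative of that proposition, Corollary~\ref{cor:induced} gives
$\dft(G_\M)=0$, contrary to Theorem~\ref{thm:MIP}. In the first alternative,
$(f,h)$ is the reference pair by \eqref{eq:poles} and \eqref{eq:C1}. Then
\[
t'\le f[\widehat x_j]=\rho\,h[\widehat x_j]\le\rho\varepsilon,
\]
which is also a contradiction. This proves (ii).

Suppose finally that an algorithm as in the last assertion exists. Run it in
parallel on $\Sys_{\M,1},\Sys_{\M,2},\dots$. By (i) and (ii), one of these
runs halts exactly when $\M$ does not. The set of nonhalting machines would be
recursively enumerable, which is false.
\end{proof}

In particular, consider any algorithm that outputs a sequence of valid upper
bounds on $\Env(\Sys)$, such as a hierarchy of semidefinite relaxations or a
search through a sound proof system. For each $t\in(\rho\varepsilon,D]$ there
is a strictly feasible linear system with $\Env<t$ on which it never outputs a
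bound below $D$.

\section{Consequences for dimension and for finite sums}
\label{sec:consequences}

\subsection{In which dimension does the worst case occur?}

\begin{corollary}[Failure of dimension reduction]\label{cor:dimension}
Let $t\in(\rho\varepsilon,D]$ be rational.
\begin{enumerate}
\item[(i)] For every computable function $N$ from systems to positive
integers, some strictly feasible linear system has $\Env(\Sys)=D$ and
$\Env_n(\Sys)<t$ for all $n\le N(\Sys)$.
\item[(ii)] Some strictly feasible linear system has $\Env(\Sys)<t$ and admits
a quadratic pair with loss $D$ on an infinite-dimensional Hilbert space.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:fixed}, an algorithm can accept exactly when
$\Env_n(\Sys)<t$ for all $n\le N(\Sys)$. It accepts every system with
$\Env<t$. By Theorem~\ref{thm:main} it also accepts a strictly feasible linear
system with $\Env=D$. This is (i).

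For (ii), the relations \eqref{eq:solution} have a Hilbert-space solution
exactly when every level of the associated noncommutative moment hierarchy is
feasible \cite{PNA}. Each level is a finite semidefinite system with rational
data, so its feasibility is decidable. The graphs without a solution are thus
recursively enumerable. The nonhalting machines are not, and halting machines
give graphs with solutions. Hence some nonhalting $\M$ has a solvable graph
$G_\M$; this is the argument used in \cite{JNVWY} for Tsirelson's problem. For
large $j$ we have $\Env(\Sys_{\M,j})<t$, while Lemma~\ref{lem:complete} gives
an admissible pair with loss $D$.
\end{proof}

\subsection{Polyak--{\L}ojasiewicz components}

Regularizations were needed only to obtain \eqref{eq:eikonal}. A standard
assumption on finite sums can replace them. Let $\mathcal P_{\mu,L}$ be the
class of convex $L$-smooth functions $\phi$ with minimum zero and
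$\|\nabla\phi\|^2\ge2\mu\phi$. A \emph{component system} prescribes finitely
many positive rational weights and requires the normalized pair to have the
form
\[
f=\sum_a\alpha_a\phi_a,\qquad h=\sum_b\beta_b\psi_b,\qquad
\phi_a,\psi_b\in\mathcal P_{\mu,L}.
\]
In place of \eqref{eq:system}, it imposes finitely many rational affine
inequalities on $\phi_a(x)$, $\psi_b(x)$, $\|x\|^2$ and $\|x-z\|^2$ for
$x\in\A_\Lambda(h)$. The envelope is defined as before. Strict feasibility
refers to some such decomposition of the reference pair.

\begin{corollary}[Unregularized finite sums]\label{cor:PL}
Theorem~\ref{thm:main} holds with component systems in place of linear
systems. The number of components is part of the input.
\end{corollary}

\begin{proof}
Take $\alpha_a=1/(\mu\sigma_a)$ and $\beta_b=1/(\mu\tau_b)$, and put
$p_a=\phi_a/\mu$ and $r_b=\psi_b/\mu$. In the definition of $\Sys_{G,j}$,
replace \eqref{eq:C1} by the last two identities of \eqref{eq:eikonal}. The
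reference pair and the pair of Lemma~\ref{lem:complete} have components in
$\mathcal P_{\mu,L}$. This gives strict feasibility and (i).

For (ii), each component vanishes together with its gradient at the minimizer
of its sum. We can therefore pass to the ultraproduct as before. In the limit,
the Polyak--{\L}ojasiewicz inequality gives $\|\nabla p_a\|^2\ge2p_a$. Both
$p_a$ and $\frac12\|\cdot-z\|^2-p_a$ are convex, so $p_a$ is $1$-smooth. As it
is nonnegative, $\|\nabla p_a\|^2\le2p_a$. The same holds for $r_b$. Thus
\eqref{eq:eikonal} holds, and the rest of the proof is unchanged.
\end{proof}

If the Polyak--{\L}ojasiewicz inequality is dropped from the definition, all
remaining conditions survive restriction to a subspace containing $z$ and
$\widehat x$. The worst case is then at most two-dimensional.

\section{Discussion and conclusion}

The exact envelope of \cite{BAS} belongs to two tractable families.
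One-sidedness lets us replace both objectives by explicit extremal functions,
and the absence of regularization lets us restrict them to a plane. When both
properties are given up, linear inequalities between two smooth strongly
convex functions already make the envelope uncomputable. This happens with
strict feasibility and for condition numbers arbitrarily close to one. The
obstruction is the supremum over dimensions, since in each fixed dimension
every strict upper bound can be certified.

The theorem concerns general methods. Its hard systems use many regularization
parameters, coefficients of both signs, and a validation level $\Lambda$ that
is part of the input. It does not settle the case $\Lambda=\varepsilon$, or
systems made only of estimates $|f_\lambda-h_\lambda|\le\delta$, or
interpolation for a single Polyak--{\L}ojasiewicz function. It does show that
an exact theory for such models has to use their particular structure, because
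no complete method covers all linear comparisons.

\begin{thebibliography}{99}

\bibitem{AKZ}
H.~Abbaszadehpeivasti, E.~de Klerk, M.~Zamani.
Conditions for linear convergence of the gradient method for non-convex
optimization. \emph{Optim. Lett.} 17 (2023).

\bibitem{AW86}
H.~Attouch, R.~J.-B. Wets.
Isometries for the Legendre--Fenchel transform.
\emph{Trans. Amer. Math. Soc.} 296 (1986), 33--60.

\bibitem{AW91}
H.~Attouch, R.~J.-B. Wets.
Quantitative stability of variational systems I: the epigraphical distance.
\emph{Trans. Amer. Math. Soc.} 328 (1991), 695--729.

\bibitem{BAS}
K.~Bounja, B.~Achchab, A.~Sakat.
One-sided certification of surrogate near-minimizers: exact worst-case
envelopes under strong convexity and smoothness. arXiv:2604.05678 (2026).

\bibitem{BCV}
L.~Bowen, M.~Chapman, T.~Vidick.
The Aldous--Lyons conjecture II: undecidability. arXiv:2501.00173.

\bibitem{DT}
Y.~Drori, M.~Teboulle.
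Performance of first-order methods for smooth convex minimization: a novel
approach. \emph{Math. Program.} 145 (2014), 451--482.

\bibitem{Fritz}
T.~Fritz.
Quantum logic is undecidable. \emph{Arch. Math. Logic} 60 (2021).

\bibitem{FNT}
T.~Fritz, T.~Netzer, A.~Thom.
Can you compute the operator norm?
\emph{Proc. Amer. Math. Soc.} 142 (2014), 4265--4276.

\bibitem{JNVWY}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, H.~Yuen.
$\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383 (2020).

\bibitem{KP}
N.~J. Kalton, N.~T. Peck.
Twisted sums of sequence spaces and the three space problem.
\emph{Trans. Amer. Math. Soc.} 255 (1979), 1--30.

\bibitem{KM}
S.~Khot, D.~Moshkovitz.
NP-hardness of approximately solving linear equations over reals.
\emph{SIAM J. Comput.} 42 (2013), 752--791.

\bibitem{MRV}
L.~Man\v{c}inska, D.~E. Roberson, A.~Varvitsiotis.
On deciding the existence of perfect entangled strategies for nonlocal games.
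\emph{Chic. J. Theoret. Comput. Sci.} (2016).

\bibitem{MSS}
L.~Man\v{c}inska, P.~Spaas, T.~Spirig.
Gap-preserving reductions and RE-completeness of independent set games.
arXiv:2505.05253 (2025).

\bibitem{PNA}
S.~Pironio, M.~Navascu\'es, A.~Ac\'in.
Convergent relaxations of polynomial optimization problems with noncommuting
variables. \emph{SIAM J. Optim.} 20 (2010), 2157--2180.

\bibitem{RHT}
A.~Rubbens, J.~M. Hendrickx, A.~Taylor.
A constructive approach to strengthen algebraic descriptions of function and
operator classes. Preprint (2025).

\bibitem{Slofstra}
W.~Slofstra.
The set of quantum correlations is not closed.
\emph{Forum Math. Pi} 7 (2019), e1.

\bibitem{THG}
A.~B. Taylor, J.~M. Hendrickx, F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
first-order methods. \emph{Math. Program.} 161 (2017), 307--345.

\bibitem{ZG}
A.~Zoll, B.~Grimmer.
Inexactly smooth performance estimation and new optimized gradient methods.
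arXiv:2606.01505 (2026).

\end{thebibliography}

\end{document}
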